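# Synchronization in Spatial Networks of Diffusively Coupled Nonlinear Systems: Order-Optimal Delay Margins in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how much time-delay the best possible network can tolerate when long links may be slower than short ones. Identical nonlinear systems are placed in a metric space and diffusively coupled with nonnegative weights. Both signals of each link are delayed by an unknown constant between zero and $\tau$ times the length of the link. We consider strongly semipassive, incrementally output-feedback passive systems with an unstable equilibrium, such as the Hindmarsh-Rose neuron. For placements in a space of fixed dimension, we determine the largest $\tau$ compatible with global exponential synchronization, up to factors independent of the number and positions of the nodes. Over all undirected networks it has order $1/r$, where $r$ is the smallest distance at which every set of at most half of the nodes grows by one half. Over all directed networks it has order $1/b$, where $b$ is the longest link of a minimum spanning tree. For all-to-all coupling with equal weights it has order $1/D$, where $D$ is the diameter. The upper bounds hold in every metric space and need only the unstable equilibrium. We also construct one smooth system for which the undirected bound persists when the delays are known exactly and the weights have arbitrary signs.

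## 1 Introduction

Neurons, lasers, generators and vehicles that must act in unison are spread out in space, and their signals travel at finite speed. This creates a conflict. Long links give a network the connectivity that synchronization requires, but they also carry the largest time-delays. It is natural to ask which network resolves this conflict best, and how much delay that network tolerates.

Semipassivity and convergence provide a framework for global synchronization of nonlinear systems without and with delays (Refs. [2,3]). For a delay common to all links, Ref. [4] relates synchronization to the network topology. Murguia, Nijmeijer and Ruths (Ref. [1]) derive a sufficient synchronization region whose height depends on the graph through the Laplacian quotient $\lambda_k/\lambda_2$. They conclude that all-to-all networks are the most tolerant of delay. This conclusion compares sufficient conditions, and it treats long and short links as equally fast.

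For linear agents, the delay margin of a given integrator network is known when all links have a common delay bound (Refs. [5,6]). Limits for discrete-time agents with a common delay appear in Ref. [7]. For noisy integrators with a common delay, the complete graph has the best performance (Ref. [8]). The work closest in spirit to ours is Ref. [9]. It shows that sparse controllers can outperform dense ones for noisy integrators when a common delay increases with the communication range. For heterogeneous delays, Ref. [10] analyzes local stability in a given nonlinear network. We know of no earlier result that gives the order of the true delay margin, optimized over all topologies and weights, when every link has its own distance-dependent delay bound.

This manuscript gives such a result for placements of fixed dimension, under hypotheses (H1)-(H3) below. The main step is an upper bound for *all* undirected networks, with no restriction on size, degrees or gains. Signal travel time alone does not imply such a bound, since directed trees synchronize over arbitrary distances. Nor does the eigenvalue analysis of Ref. [1] apply, since the Laplacians belonging to different delays need not commute. We show instead that, on every short time scale, the slow links must be dominated by the fast ones. An induction over scales turns this into an expansion property of the node positions.

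Several ingredients are borrowed. Replacing an uncertain delay by an all-pass filter is the method of Middleton and Miller (Ref. [11]). Lowering the energy of a cutoff function by combining nested cutoffs is familiar from heat kernel theory (Ref. [12]). The relation between vertex expansion and optimally weighted graphs is developed in Refs. [13,14]. The optimality of directed trees without delay is shown in Ref. [15].

Section 2 collects definitions, and Section 3 formulates the design problem. Section 4 states the results, Section 5 applies them to Hindmarsh-Rose neurons, and Section 6 concludes. The longer proofs are in the appendix.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and for the cardinality of a set, $\|\cdot\|$ for the induced matrix norm, and $\otimes$ for the Kronecker product. The node set is $\mathcal I=\{1,\dots,k\}$ with $k\ge2$. The indicator vector of $A\subset\mathcal I$ is $\mathbf 1_A$, and $\mathbf 1=\mathbf 1_{\mathcal I}$. The columns of $Q\in\mathbb R^{k\times(k-1)}$ form an orthonormal basis of $\mathbf 1^\perp$. The symbol $\asymp$ denotes equality up to factors independent of $k$.

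### 2.1 Communication Graphs and Placements

A *network* is a matrix $W$ of weights $w_{ij}\ge0$ with $w_{ii}=0$. Its *links* are the pairs with nonzero weight, and the *degree* of node $i$ is $\sum_jw_{ij}$. Its Laplacian is given by $(Lf)_i=\sum_jw_{ij}(f_i-f_j)$. The network is *undirected* if $W=W^T$, in which case $\lambda_2$ denotes the second smallest eigenvalue of $L$. It is *all-to-all* if all $w_{ij}$ with $i\ne j$ are equal.

A *placement* is a metric $d_{ij}$ on $\mathcal I$. Let $A^\rho=\{i:d(i,A)\le\rho\}$.

**Definition 1.** The *bottleneck length* $b$, *expansion radius* $r$ and *diameter* $D$ of a placement are
$$b=\max_{\emptyset\ne A\ne\mathcal I}d(A,\mathcal I\setminus A),\qquad D=\max_{i,j}d_{ij},$$
$$r=\min\Big\{\rho\ge0:\ |A^\rho|\ge\tfrac32|A|\ \text{ whenever }|A|\le k/2\Big\}.$$
The *packing number* $N$ is the largest number of nodes that lie within distance $5r$ of one node and have mutual distances greater than $2r$.

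The length $b$ is the smallest one for which the pairs with $d_{ij}\le b$ form a connected graph. Moreover,
$$b\le r\le D\le5r\ln k.\tag{1}$$
The first inequality holds because the smaller side of every cut must expand, and the second is immediate. For the third, every ball of radius $r\log_{3/2}k$ contains more than $k/2$ nodes, so any two such balls meet.

A placement is *$\nu$-dimensional* if $d_{ij}=d_0+\|p_i-p_j\|$ for $i\ne j$, where $d_0\ge0$ and the $p_i$ lie in a normed space of dimension $\nu$. The constant $d_0$ models processing time. Since $r\ge d_0$, the points counted by $N$ are more than $r$ apart in norm, and a volume comparison gives $N\le11^\nu$.

We use two known facts.

* **Cheeger's inequality** (Ref. [16]). Let a Markov chain $\mathsf P$ be reversible with stationary distribution $\pi$. If $\sum_{i\in S,j\notin S}\pi_i\mathsf P_{ij}\ge\phi\,\pi(S)$ whenever $\pi(S)\le1/2$, then the second smallest eigenvalue of $I-\mathsf P$ is at least $\phi^2/2$.
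* **Sparsification** (Ref. [17]). Every undirected network has a reweighted subnetwork with at most $4k$ links whose Laplacian $L'$ satisfies $L\preceq L'\preceq9L$.

### 2.2 Semipassive Systems

Consider the smooth system
$$\dot\zeta=q(\zeta,y),\qquad\dot y=a(\zeta,y)+u,\tag{2}$$
with state $x=\operatorname{col}(\zeta,y)\in\mathbb R^n$ and $y,u\in\mathbb R^m$, where $1\le m\le n$.

**(H1)** *(Strong semipassivity.)* There are a radially unbounded $\mathcal C^1$ function $V\ge0$ and a constant $\kappa>0$ such that, for every $\delta>0$ and some $C_\delta\ge0$,
$$\dot V\le y^Tu-\kappa V-\delta|y|^2+C_\delta.$$

This is an exponential form of hypothesis (H4.1) of Ref. [1], imposed for every $\delta$.

### 2.3 Convergent and Incrementally Passive Systems

**(H2)** *(Incremental output-feedback passivity, see Ref. [18].)* There are $P\succ0$, $\alpha>0$ and $\gamma_0\ge0$ such that, for all $x,x'$,
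$$(\zeta-\zeta')^TP\big(q(x)-q(x')\big)+(y-y')^T\big(a(x)-a(x')\big)\le-\alpha|\zeta-\zeta'|^2+\gamma_0|y-y'|^2.$$

For $y=y'$, this is the convergence hypothesis (H4.2) of Ref. [1]. We use the stronger form to obtain constants that do not depend on $k$.

## 3 System Description and Problem Statement

Let $k$ copies of (2), with states $x_i$, interact through
$$u_i(t)=\sum_jw_{ij}\big(y_j(t-\tau_{ij})-y_i(t-\tau_{ij})\big),\tag{3}$$
with constant delays $\tau_{ij}=\tau_{ji}\ge0$. This is the coupling of Ref. [1], with one delay per link and with the coupling strength absorbed into the weights. Let $\tilde x$ collect the deviations $x_i-\frac1k\sum_jx_j$.

**Definition 2.** The coupled systems *synchronize* if all solutions exist and are bounded for $t\ge0$, and if for every $R$ there are $M_R,\varepsilon_R>0$ such that
$$|\tilde x(t)|\le M_Re^{-\varepsilon_Rt}\sup_{s\le0}|\tilde x(s)|,\qquad t\ge0,\tag{4}$$
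for all continuous initial functions bounded by $R$. These constants may depend on the network and the delays.

**Definition 3.** A network *tolerates* $\tau>0$ if the systems synchronize for all delays with $0\le\tau_{ij}\le\tau d_{ij}$. We denote by $\tau^*_{\rm und}$, $\tau^*_{\rm dir}$ and $\tau^*_{\rm all}$ the supremum of the $\tau$ tolerated by some undirected, arbitrary, and all-to-all network, respectively. The supremum of the empty set is zero.

Thus $1/\tau^*$ is the signal speed that must be guaranteed for the best network of each class. Contracting systems synchronize without any links, so an upper bound on $\tau^*$ requires some instability.

**(H3)** For $u=0$, system (2) has an equilibrium whose Jacobian $J$ has an eigenvalue with real part $\sigma>0$.

The problem is to determine the three margins from the placement.

## 4 Main Results

We first bound the solutions. The bound must hold at each node, uniformly in the size of the network.

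**Lemma 1.** *Assume (H1). For every $\gamma>0$ there is a ball $\mathcal B_\gamma\subset\mathbb R^n$ with the following property. Suppose that all degrees are at most $\gamma$ and all link delays are at most $1$. Then the solutions with initial functions bounded by $R$ are uniformly bounded, and after some time $t_R$ every $x_i(t)$ lies in $\mathcal B_\gamma$.*

**Proof:** Let $z_i(t)=\int_0^te^{-\kappa(t-s)}|y_i(s)|^2ds$ and $z=\max_iz_i$. We have
$$y_i^Tu_i\le\sum_jw_{ij}\Big(|y_i(t)|^2+\tfrac12|y_i(t-\tau_{ij})|^2+\tfrac12|y_j(t-\tau_{ij})|^2\Big).$$
For $0\le\theta\le1$, we also have
$$\int_0^te^{-\kappa(t-s)}|y_j(s-\theta)|^2ds\le e^\kappa\big(z(t)+R^2e^{-\kappa t}\big).$$
Integrating (H1) with $\delta=2\gamma(1+e^\kappa)$ therefore gives
$$V(x_i(t))+\delta z_i(t)\le g(t)+\tfrac\delta2z(t),\qquad g(t)=C_\delta/\kappa+C'_Re^{-\kappa t},$$
for a constant $C'_R$. A maximizing index shows that $\delta z/2\le g$. Hence $V(x_i(t))\le2g(t)$ for every $i$. Take for $\mathcal B_\gamma$ any ball containing $\{V\le2C_\delta/\kappa+1\}$. ∎

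**Theorem 1.** *Assume (H1)-(H3). There are $c,C>0$ depending only on system (2), and $c_N>0$ depending only on the system and on an upper bound for $N$, such that the following hold for every $k\ge2$ and every placement.*

**(a)** *Undirected networks satisfy*
$$\frac{c_N}{r}\le\tau^*_{\rm und}\le\frac Cr.$$
*The lower bound is achieved with at most $4k$ links, each of length at most $9r$.*

**(b)** *Directed networks satisfy*
$$\frac cb\le\tau^*_{\rm dir}\le\frac2{\sigma b}.$$
*The lower bound is achieved by a directed spanning tree.*

**(c)** *All-to-all networks satisfy*
$$\frac cD\le\tau^*_{\rm all}\le\frac CD.$$

*For $\nu$-dimensional placements, $c_N$ depends only on the system and $\nu$. The upper bounds use only (H3), and the lower bounds use only (H1) and (H2).*

The proof is in the appendix. The upper bounds use (4) only for initial functions near the equilibrium. So, in fixed dimension, asking only for local exponential synchronization does not improve the order of any of the margins.

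**Corollary 1.** *Assume (H1)-(H3).*

**(a)** *On the Euclidean grid $\{1,\dots,s\}^\nu$ with $\nu$ fixed and $s\ge2$, we have $\tau^*_{\rm und}\asymp\tau^*_{\rm all}\asymp k^{-1/\nu}$, whereas $\tau^*_{\rm dir}\asymp1$.*

**(b)** *For every placement, $\tau^*_{\rm und}/\tau^*_{\rm all}\le5(C/c)\ln k$. There are one-dimensional placements for which this ratio has order $\ln k$.*

**Proof:** On the grid, $b=1$ and $D\asymp s$. A slab consisting of the first $\lfloor s/2\rfloor$ layers shows that $r\ge(s-1)/4$. This proves (a).

The inequality in (b) follows from (1). For the example, take $d_0=1$ and put $2^j$ nodes at the point $j$, for $j=0,\dots,s$ with $s\ge1$. Then $D=s+1\asymp\ln k$. Let $0<|A|\le k/2$, and let $j$ be the largest point occupied by $A$. If $j\le s-2$, then $|A|<2^{j+1}$, and $A^3$ contains the $2^{j+2}$ nodes at $j+2$. Otherwise $A^3$ contains the $\frac32\cdot2^s$ nodes at $s-1$ and $s$, while $|A|<2^s$. Hence $r\le3$. ∎

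Part (a) says that, for a given guaranteed signal speed, no undirected wiring robustly synchronizes a grid beyond a fixed size. A directed tree synchronizes grids of every size, although its transients may grow with the size. Part (b) shows that the optimality of all-to-all coupling found in Ref. [1] survives among undirected networks only up to a logarithmic factor.

The dependence on the dimension in Theorem 1(a) cannot be removed.

**Proposition 1.** *Assume (H3). On $\{0,1\}^\nu$ with the $\ell_1$ distance, $r\,\tau^*_{\rm und}\to0$ as $\nu\to\infty$.*

One may suspect that the bound $C/r$ is caused by the uncertainty in the delays, or by the positivity of the weights. For one particular system, we can remove both.

**Theorem 2.** *There is a $\mathcal C^\infty$ system (2) with $n=m=5$, satisfying (H1) and (H2), with the following property. Take any placement, any real weights $w_{ij}=w_{ji}$ of arbitrary signs, and any single choice of delays $\tau_{ij}=\tau_{ji}\ge\tau d_{ij}$. If the coupled systems synchronize, then $\tau\le125/r$.*

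The lower bound in Theorem 1(a) applies to this system. In fixed dimension, exact knowledge of the delays, deliberate lengthening of them and negative weights together improve its undirected margin by at most a constant factor.

## 5 Example: Hindmarsh-Rose Neurons

Consider the neuron used in Ref. [1]:
$$\dot\zeta_1=1-5y^2-\zeta_1,\qquad\dot\zeta_2=0.005(4y+6.472-\zeta_2),$$
$$\dot y=-y^3+3y^2+\zeta_1-\zeta_2+3.25+u.$$

**A. Semipassivity and Incremental Passivity.** Let $P=\operatorname{diag}(1/25,50)$, and let $J(x)$ be the Jacobian at $x$. For $v\in\mathbb R^3$,
$$\begin{aligned}v^T\operatorname{diag}(P,1)J(x)v&=-\tfrac1{25}v_1^2-\tfrac14v_2^2+(1-0.4y)v_1v_3+(6y-3y^2)v_3^2\\&\le-\tfrac1{50}(v_1^2+v_2^2)+(12.5-4y-y^2)v_3^2.\end{aligned}$$
Integration along the segment from $x'$ to $x$ gives (H2) with $\alpha=1/50$ and $\gamma_0=16.5$. For $V=\frac12(\zeta^TP\zeta+y^2)$, integration from $0$ to $x$ gives
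$$\dot V\le yu-\tfrac1{50}|\zeta|^2+\big(12.5-2y-\tfrac13y^2\big)y^2+\text{const}\cdot|x|,$$
which implies (H1).

**B. Instability.** The equilibrium satisfies $y^3+2y^2+4y+2.222=0$, so $-0.73<y<-0.72$. Every positive root of
$$\chi(s)=s+3y^2-6y+\frac{10y}{s+1}+\frac{0.02}{s+0.005}$$
is an eigenvalue of $J$. We have $\chi(0.1)<0.1+5.98-6.54+0.2<0$, and $\chi(s)\to\infty$ as $s\to\infty$. So (H3) holds with $\sigma>0.1$.

**C. Delay Margins.** For any number of these neurons, placed anywhere in $\mathbb R^3$, the three margins have the orders $1/r$, $1/b$ and $1/D$. In particular, no network tolerates $\tau>20/b$.

## 6 Conclusions

Under (H1)-(H3) and in fixed dimension, we have solved the problem of choosing the topology that is most robust against distance-dependent delays, up to constant factors. The answer is given by the expansion radius for undirected networks and by the bottleneck length for directed ones. The diameter governs all-to-all coupling. The upper and lower constants are far apart, and we have not tried to optimize them. It remains open whether the conclusion of Theorem 2 holds, with some constant, for the Hindmarsh-Rose neuron.

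## Appendix A: Proofs

### A.1 Proof of Theorem 1: Upper Bounds

Let $W$ tolerate $\tau$, and put $h_{ij}=\tau d_{ij}$ and $E=\operatorname{diag}(0,I_m)\in\mathbb R^{n\times n}$. For $T>0$, write $L=L_{<T}+L_{\ge T}$, where the two Laplacians contain the links with $h_{ij}<T$ and $h_{ij}\ge T$. For any Laplacian, put $\hat L=Q^TLQ$. Since $L\mathbf 1=0$, we have $Q^TL=\hat LQ^T$.

**Lemma 2.** *Let $-1<\beta<1$, and let $\mu$ be an eigenvalue of $\hat L_{<T}+\beta\hat L_{\ge T}$. Then every eigenvalue $s_0$ of $J-\mu E$ satisfies*
$$\operatorname{Re}s_0<\frac2T\cdot\frac{1+|\beta|}{1-|\beta|}.$$

**Proof:** Define the polynomial
$$F(s,z)=\det\big(I\otimes(sI-J)+(\hat L_{<T}+z\hat L_{\ge T})\otimes E\big).$$
Give delay $0$ to the links with $h_{ij}<T$ and a common delay $\theta\in[0,T]$ to the others. These delays are admissible. Solutions depend differentiably on the initial function (Ref. [19]), so (4) passes to the linearization at the synchronous equilibrium. The transversal part of this linearization has the characteristic function $F(s,e^{-s\theta})$. Hence
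$$F(s,e^{-s\theta})\ne0\qquad\text{for }\operatorname{Re}s\ge0,\ 0\le\theta\le T.\tag{5}$$

Suppose that $s_0$ violates the assertion. Set
$$B(s)=\frac{1-s/s_0}{1+s/\bar s_0},\qquad\varphi(s)=\frac{B(s)+\beta}{1+\beta B(s)}.$$
The function $\varphi$ is analytic and bounded by $1$ in the closed right half-plane. It has modulus $1$ on the imaginary axis, and $\varphi(0)=1$, $\varphi(s_0)=\beta$. We have
$$-\frac d{d\omega}\arg B(\mathrm i\omega)=\frac{2\operatorname{Re}s_0}{|s_0-\mathrm i\omega|^2}\in\Big(0,\frac2{\operatorname{Re}s_0}\Big].$$
The map $z\mapsto(z+\beta)/(1+\beta z)$ preserves the orientation of the unit circle and stretches it by at most $(1+|\beta|)/(1-|\beta|)$. Thus $0<-\frac d{d\omega}\arg\varphi(\mathrm i\omega)\le T$. Consequently, for each real $\omega$ and each $\epsilon\in[0,1]$, there is $\theta\in[0,T]$ with $\varphi(\mathrm i\epsilon\omega)=e^{-\mathrm i\omega\theta}$.

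By (5), none of the functions $F_\epsilon(s)=F(s,\varphi(\epsilon s))$ vanishes on the imaginary axis. Since $|\varphi|\le1$, their zeros in the right half-plane lie in a fixed bounded set. By the argument principle, the number of these zeros does not depend on $\epsilon$. It is zero for $\epsilon=0$, by (5). But $F_1(s_0)=F(s_0,\beta)=0$, a contradiction. ∎

**Directed networks.** Let $T=\tau b$, and let $A$ attain the maximum defining $b$. No link with $h_{ij}<T$ joins $A$ to its complement, so $L_{<T}\mathbf 1_A=0$. Thus $\hat L_{<T}$ is singular. Lemma 2 with $\beta=\mu=0$ gives $\sigma<2/(\tau b)$, which is the upper bound in (b).

**Two inequalities.** From now on $W$ is undirected. For $0<T\le\infty$, put
$$\mathcal E_T(f)=\sum_{i<j,\ h_{ij}<T}w_{ij}(f_i-f_j)^2=f^TL_{<T}f.$$
Choose $\eta>0$ such that $J-\mu E$ has an eigenvalue with real part at least $\sigma/2$ for every $\mu\in[0,\eta]$. Let $T_1=4/\sigma$. By Lemma 2 with $\beta=0$, the positive semidefinite matrix $\hat L_{<T_1}$ has no eigenvalue in $[0,\eta]$. Therefore
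$$\mathcal E_{T_1}(f)\ge\frac\eta k\sum_{i<j}(f_i-f_j)^2.\tag{6}$$

The eigenvalues of $E+J/\mu$ tend to those of $E$ as $\mu\to\infty$. So there is $\mu_0>0$ such that $J+\mu E$ has an eigenvalue with real part at least $\mu/2$ whenever $\mu\ge\mu_0$. Lemma 2 with $\beta=-1/2$ now gives
$$L_{<T}-\tfrac12L_{\ge T}\succeq-\max(\mu_0,12/T)\,I.$$
With $K=2\max(\mu_0T_1,12)$, we obtain
$$\mathcal E_\infty(f)\le\frac KT|f|^2+3\,\mathcal E_T(f),\qquad0<T\le T_1.\tag{7}$$
The constants $\eta$, $T_1$ and $K$ depend only on the system.

**Induction over scales.** Fix a nonempty $A\subset\mathcal I$, and put $\varrho_i=\tau d(i,A)$, so that $|\varrho_i-\varrho_j|\le h_{ij}$. Let $\#[s,s')$ be the number of nodes with $s\le\varrho_i<s'$, and let $M=96K$. We call $f\in[0,1]^k$ a *$(T,s)$-cutoff* if
$$f_i=1\ \text{ for }\varrho_i\le s,\qquad f_i=0\ \text{ for }\varrho_i\ge s+T,\qquad\mathcal E_T(f)\le\frac MT\,\#[s-3T,s+T).$$

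Suppose that the $f^{(l)}$ are finitely many $(T,s_l)$-cutoffs whose positions $s_l$ are at least $2T$ apart. If $f^{(l)}$ differs at the two ends of a link, then one end has $\varrho>s_l$ and one end has $\varrho<s_l+T$. For a link with $h_{ij}<T$, this happens for at most one $l$. Moreover, each real number lies in at most two of the intervals $[s_l-3T,s_l+T)$. Hence, for any choice of signs,
$$\mathcal E_T\Big(\sum_l\pm f^{(l)}\Big)=\sum_l\mathcal E_T(f^{(l)})\le\frac{2M}T\,\#\big[\min_ls_l-3T,\ \max_ls_l+T\big).\tag{8}$$

**Lemma 3.** *A $(T_1,s)$-cutoff exists for every $s\in\mathbb R$.*

**Proof:** If $T\le\min_{i\ne j}h_{ij}$, then $\mathcal E_T=0$, and the indicator of $\{\varrho_i\le s\}$ is a cutoff. Starting from $T=48^{-j}T_1$ with $j$ large, it thus suffices to pass from a scale $T\le T_1$ to the scale $T'=48T$.

Assume that cutoffs at scale $T$ exist at all positions. Let $f$ be the average of $24$ of them, at the positions $s+2lT$ for $l=0,\dots,23$. Let $f'$ be the average of $24$ more, at the positions $s-2T'+2lT$. Then $f$ equals $1$ for $\varrho_i\le s$ and $0$ for $\varrho_i\ge s+T'$, so only its energy remains to be checked.

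Put $g=f-f'$ and $n'=\#[s-3T',s+T')$. We have $|g_i|\le1$, and $g_i=0$ unless $s-2T'<\varrho_i<s+T'$. Together with (8), this gives
$$|g|^2\le n',\qquad\mathcal E_T(g)\le\frac{2Mn'}{24^2\,T}.$$
Suppose that $f$ differs at the ends of a link with $h_{ij}<T'$. Then one end has $\varrho>s$, so both ends have $\varrho>s-T'$, where $f'$ vanishes. Hence $\mathcal E_{T'}(f)\le\mathcal E_\infty(g)$. By (7),
$$\mathcal E_{T'}(f)\le\Big(K+\frac{6M}{576}\Big)\frac{n'}T=\frac{2Kn'}T=\frac{Mn'}{T'}.$$
So $f$ is a $(T',s)$-cutoff. ∎

**Undirected networks.** Choose an integer $n_0>\sqrt{12M/(\eta T_1)}$, and let $\rho=2n_0T_1/\tau$. Suppose that $|A|\le k/2$ and $|A^\rho|<\frac32|A|$. Let $f$ be the average of $(T_1,2lT_1)$-cutoffs for $l=0,\dots,n_0-1$. Then $f=1$ on $A$ and $f=0$ outside $A^\rho$. By (6) and (8),
$$\frac{\eta|A|}4\le\frac\eta k|A|\big(k-|A^\rho|\big)\le\mathcal E_{T_1}(f)\le\frac{2M|A^\rho|}{n_0^2T_1}\le\frac{3M|A|}{n_0^2T_1}<\frac{\eta|A|}4.$$
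This is impossible. Hence $\tau r\le2n_0T_1$, which is the upper bound in (a).

**All-to-all networks.** Let $w$ be the common weight. The graph of pairs with $h_{ij}<T_1$ is connected, by (6). Let $n_i$ be the number of neighbors of $i$ in this graph. Applying (6) and (7) to $\mathbf 1_{\{i\}}$ gives
$$wn_i\ge\eta/2,\qquad w(k-1)\le K/T_1+3wn_i.$$
Thus $k\le C_1(n_i+1)$, where $C_1=3+2K/(\eta T_1)$. Along a shortest path, the closed neighborhoods of every third node are disjoint. So the path has fewer than $3C_1$ links, and $\tau D\le3C_1T_1$. This is the upper bound in (c). ∎

### A.2 Proof of Theorem 1: Lower Bounds

**Lemma 4.** *Assume (H1) and (H2). For every $\gamma>0$ there is $h(\gamma)>0$, independent of $k$, such that the systems synchronize whenever all link delays are at most $h(\gamma)$ and one of the following holds.*

*(i) The network is undirected, its degrees are at most $\gamma$, and $\lambda_2\ge\gamma_0+1$.*

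*(ii) The network is a rooted spanning tree in which each non-root node listens only to its parent, with weight $\gamma\ge2(\gamma_0+1)$, and the root has no input.*

**Proof:** Orient each link $l=(i,j)$, from child to parent in case (ii). Put $\xi_l=\vartheta_l(x_i-x_j)$ and $v_l=\vartheta_l(y_i-y_j)$, with constants $\vartheta_l>0$ chosen below. Then
$$\dot v_l=\vartheta_l\big(a(x_i)-a(x_j)\big)-\sum_{l'}\Lambda_{ll'}v_{l'}(t-\tau_{l'})\tag{9}$$
for a constant matrix $\Lambda$. We claim that
$$v^T(\Lambda\otimes I_m)v\ge(\gamma_0+1)|v|^2,\qquad\big\|(|\Lambda_{ll'}|)_{l,l'}\big\|\le2\gamma.\tag{10}$$

In case (i), take $\vartheta_l=\sqrt{w_{ij}}$. Let $X$ have the columns $\vartheta_l(\mathbf 1_{\{i\}}-\mathbf 1_{\{j\}})$. Then $L=XX^T$, $\Lambda=X^TX$, and $v$ lies in the range of $X^T\otimes I_m$. This gives the first inequality. The second follows from $\sum_{i<j}w_{ij}(f_i+f_j)^2\le2\gamma|f|^2$.

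In case (ii), take $\vartheta_l=(2\sqrt k)^{-\operatorname{depth}(i)}$. Then $\Lambda=\gamma(I-Z)$, where $Z$ has at most $k$ nonzero entries, each equal to $1/(2\sqrt k)$. Hence $\|Z\|\le1/2$, and (10) follows.

Let the link delays be at most $h\le1$, and let $\ell$ be a Lipschitz constant of $a$ on the ball $\mathcal B_\gamma$ of Lemma 1. For $t\ge t_R+2$, equation (9) gives
$$|v_l(t)-v_l(t-\tau_l)|\le\ell\int_{t-h}^t|\xi_l|\,ds+\sum_{l'}|\Lambda_{ll'}|\int_{t-2h}^t|v_{l'}|\,ds.$$
By (10) and Minkowski's inequality, the vector of left-hand sides has norm at most $h(\ell+4\gamma)\sup_{[t-2h,t]}|\xi|$. Let $U=\frac12\sum_l\xi_l^T\operatorname{diag}(P,I_m)\xi_l$. Applying (H2) on each link, we obtain
$$\dot U\le-\min(\alpha,1)|\xi|^2+2\gamma h(\ell+4\gamma)\sup_{[t-2h,t]}|\xi|^2\le-\alpha_1U+\alpha_2h\sup_{[t-2h,t]}U.$$
Here $\alpha_1,\alpha_2>0$ depend only on the system and $\gamma$. Set $h(\gamma)=\min(1,\alpha_1/(2\alpha_2))$. Since $\alpha_2h(\gamma)<\alpha_1$, Halanay's inequality (Ref. [20]) gives exponential decay of $U$ relative to its supremum on $[t_R,t_R+2]$.

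On $[0,t_R+2]$, the solutions are uniformly bounded by Lemma 1. Gronwall's inequality then bounds $|\xi(t)|$ by a constant times $\sup_{s\le0}|\xi(s)|$. The links connect all nodes, so $|\xi|$ is comparable to $|\tilde x|$, and (4) follows. ∎

For (b), use a spanning tree with links of length at most $b$. It tolerates $h(2\gamma_0+2)/b$. For (c), use $w_{ij}=(\gamma_0+1)/k$. This network tolerates $h(\gamma_0+1)/D$.

For (a), choose a maximal set of nodes, called centers, with mutual distances greater than $2r$. Assign each node to a nearest center, which lies within distance $2r$. This divides $\mathcal I$ into cells. Call two cells *neighbors* if they contain nodes at distance at most $r$. In particular, each cell is its own neighbor. Neighboring cells have centers within distance $5r$, so each cell has at most $N$ neighbors. For distinct nodes $i,j$ in neighboring cells $\mathcal K,\mathcal K'$, set
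$$w_{ij}=\frac1{N\max(|\mathcal K|,|\mathcal K'|)},\tag{11}$$
and set all other weights to zero. All degrees are at most $1$, and all links have length at most $9r$. We show that $\lambda_2\ge1/(18N^2)$.

A nonzero vector supported on one cell $\mathcal K$ and having zero sum is an eigenvector of $L$. Its eigenvalue is
$$\sum_{\mathcal K'\text{ neighbor of }\mathcal K}\frac{|\mathcal K'|}{N\max(|\mathcal K|,|\mathcal K'|)}\ge\frac1N.$$
The orthogonal complement of these vectors consists of the vectors that are constant on each cell. There $L$ acts as $I-\mathsf P$, where $\mathsf P$ is a reversible Markov chain on the cells. Its stationary distribution is $|\mathcal K|/k$, and its flow between distinct neighbors is $\min(|\mathcal K|,|\mathcal K'|)/(Nk)$.

Let $S$ be a union of cells with $|S|\le k/2$. Let $S_1$ be the union of the cells in $S$ that have a neighbor outside $S$ of at least their own size. Let $S_2$ be the union of the cells outside $S$ that have a strictly larger neighbor in $S$. Then $(S\setminus S_1)^r\subset S\cup S_2$. By the definition of $r$,
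$$|S|+|S_2|\ge\tfrac32\big(|S|-|S_1|\big),\qquad\text{so}\qquad|S_1|+|S_2|\ge|S|/3.$$
Each cell in $S_1\cup S_2$ is the smaller member of a neighboring pair that crosses the boundary of $S$, with ties assigned to the inner cell. Different cells give different pairs. The flow out of $S$ is therefore at least $|S|/(3Nk)$. Cheeger's inequality now yields $\lambda_2\ge1/(18N^2)$.

Multiply the weights (11) by $18N^2(\gamma_0+1)$ and apply sparsification. The resulting network has at most $4k$ links and $\lambda_2\ge\gamma_0+1$. Its degrees are the diagonal entries of its Laplacian, so they are at most $\gamma=162N^2(\gamma_0+1)$. By Lemma 4, it tolerates $h(\gamma)/(9r)$. The argument is unchanged if $N$ is replaced by an upper bound. ∎

### A.3 Proof of Proposition 1

By Harper's isoperimetric theorem (Ref. [21]), a subset $A$ of the cube with $|A|\le3k/4$ satisfies $|A^1|\ge(1+c'/\sqrt\nu)|A|$, where $c'>0$ is absolute. Hence $r=O(\sqrt\nu)$.

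Let an undirected network tolerate $\tau$. By (6), $\tau<T_1$. Put
$$S(T)=\frac1k\sum_{i<j,\ h_{ij}<T}w_{ij}h_{ij},$$
so that $S(\tau)=0$. Given $T<T'\le T_1$, select each coordinate independently with probability $(1-e^{-\tau/T'})/2$. Let $f_i=\pm1$ be the parity of the selected coordinates of node $i$. The mean of $(f_i-f_j)^2$ is $2(1-e^{-h_{ij}/T'})$. For $h_{ij}<T'$, this lies between $h_{ij}/T'$ and $2h_{ij}/T'$. Averaging (7) gives
$$S(T')\le KT'/T+6S(T).$$
Three steps of ratio $(T_1/\tau)^{1/3}$ yield $S(T_1)\le43K(T_1/\tau)^{1/3}$. Summing (6) over the $\nu$ parities of a single coordinate gives $\eta\tau\nu\le4S(T_1)$. Thus $\tau=O(\nu^{-3/4})$, and $r\tau=O(\nu^{-1/4})$. ∎

### A.4 Proof of Theorem 2

**The system.** Let $\psi:\mathbb R\to[0,1]$ be smooth and supported in $(-1,1)$, with $\psi(0)=1$. The functions $\psi_j(\rho)=\psi\big(4j^2(\rho-1-1/j)\big)$, $j\ge1$, have disjoint supports in $(1,3)$. For $z\in\mathbb C$, put
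$$\Phi(z)=\sum_{j\ge1}e^{-\sqrt j}\,\psi_j(|z|)\,(z/|z|)^j,\qquad\Phi(0)=0.$$
The derivatives of order $l$ of the $j$th term are $O(j^{2l}e^{-\sqrt j})$, so $\Phi$ is smooth. Write $y=(\Omega,z,v)\in\mathbb R\times\mathbb C\times\mathbb C$. Choose a smooth vector field $a$ with
$$a(y)=\big(0,\ \mathrm i\Omega z,\ \Phi(z)\bar v\big)\ \text{ for }|y|\le4,\qquad a(y)=-|y|^2y\ \text{ for }|y|\ge5.$$
The map $y\mapsto|y|^2y$ is monotone, and $a(y)+|y|^2y$ is smooth with compact support. Hence $\dot y=a(y)+u$ satisfies (H2), and it satisfies (H1) with $V=|y|^2/2$.

**A resolvent bound.** Suppose that the coupled systems synchronize. Let $L(s)$ be the Laplacian with weights $w_{ij}e^{-s\tau_{ij}}$, and put $\Delta(s)=sI+L(s)$ and $\hat\Delta=Q^T\Delta Q$. The origin is an equilibrium with zero Jacobian. As in (5), it follows that $\hat\Delta(s)$ is invertible for $\operatorname{Re}s\ge0$. Put $G=Q\hat\Delta^{-1}Q^T$. By symmetry,
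$$s\Delta(s)^{-1}=\tfrac1k\mathbf 1\mathbf 1^T+sG(s)\qquad(s\ne0).$$

Fix $\omega\in\mathbb R$, and let $j=\lfloor2|\omega|\rfloor+1$ and $\Omega=2\omega/j$. Let $\mu>0$ be the smallest singular value of $\hat\Delta(\mathrm i\omega)$. This matrix is complex symmetric. So it has a Takagi factorization $\mathsf U\Sigma\mathsf U^T$, with $\mathsf U$ unitary and $\Sigma$ the diagonal matrix of singular values (Ref. [22]). Thus there is a unit vector $Y\perp\mathbf 1$ with $\Delta(\mathrm i\omega)Y=\mu\bar Y$.

If $\mu\le e^{-\sqrt j}$, choose $\rho$ with $e^{-\sqrt j}\psi_j(\rho)=\mu$. Then $\Phi(\rho e^{\mathrm i\Omega t})=\mu e^{2\mathrm i\omega t}$, and
$$y_i(t)=\big(\Omega,\ \rho e^{\mathrm i\Omega t},\ Y_ie^{\mathrm i\omega t}\big)$$
is a solution of the coupled systems with $|y_i|<4$. It has $|\tilde x(t)|=1$ for all $t$, contrary to (4). Therefore
$$\|G(\mathrm i\omega)\|\le e^{\sqrt j}\le e^{1+\sqrt{2|\omega|}}=\big|e^{1+2\sqrt{\mathrm i\omega}}\big|.$$
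The function $e^{-2\sqrt s}G(s)$ is analytic in the open right half-plane, is continuous on its closure, and tends to zero at infinity. The maximum principle gives
$$\|G(s)\|\le\big|e^{1+2\sqrt s}\big|,\qquad\operatorname{Re}s\ge0.\tag{12}$$

**Finite signal speed.** Suppose that $\tau r>125$. Then there is a set $A$ with $|A|\le k/2$ such that $A'=A^{125/\tau}$ has fewer than $\frac32|A|$ nodes. Since $G\mathbf 1=0$,
$$g(s):=s\,\mathbf 1_A^T\Delta(s)^{-1}\mathbf 1_{\mathcal I\setminus A'}=\frac{|A|(k-|A'|)}k-s\,\mathbf 1_A^TG(s)\mathbf 1_{A'}.\tag{13}$$
The right-hand side is analytic in the closed right half-plane.

We use exponential weights as in Ref. [23]. Let $\Gamma=\operatorname{diag}\big(e^{-s\tau d(i,A)}\big)$. Since $\tau_{ij}\ge\tau|d(i,A)-d(j,A)|$, the matrix $\Gamma L(s)\Gamma^{-1}$ is bounded for $\operatorname{Re}s\ge0$. So $s\Gamma\Delta^{-1}\Gamma^{-1}$ is bounded there for large $|s|$. Its entries with row in $A$ and column outside $A'$ show that $e^{125s}g(s)$ is bounded in the closed right half-plane.

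On the imaginary axis, (12) and (13) give
$$\Big|\frac{e^{125s-2\sqrt s}\,g(s)}{1+s}\Big|\le\big(1+e\sqrt{3/2}\big)|A|\le4.4\,|A|.$$
The function on the left tends to zero at infinity, so the maximum principle extends this bound to the half-plane. At $s=1/25$, it gives
$$|g(1/25)|\le4.4\cdot1.04\cdot e^{-4.6}\,|A|<0.047\,|A|.$$
On the other hand, (12) and (13) give
$$|g(1/25)|\ge\Big(\frac14-\frac{e^{1.4}\sqrt{3/2}}{25}\Big)|A|>0.051\,|A|.$$
This contradiction proves that $\tau r\le125$. ∎
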